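# Minimax Rates for Complexity Regularized Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study function learning with radial basis function networks on $R^d$, $d\ge2$, that have free centers, free shape matrices, $l_1$-bounded output weights, and a kernel of bounded variation. Krzyżak and Linder obtained the rate $(\log n/n)^{1/2}$ for squared loss and asked for lower bounds. We show that the minimax exponent is $(d+1)/(2d+1)$ for every kernel that is not almost everywhere constant and every $L^p$ loss, $1<p<\infty$. The remaining logarithmic factor is controlled by the quadratic variation of the kernel on fine partitions. For Hölder continuous kernels satisfying a mild endpoint condition there is no such factor, whatever the input distribution. Rougher kernels produce every power of $\log n$ between $0$ and $d/(2d+1)$. A complexity regularized network attains each of these rates up to a constant.**

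***Index Terms*—Complexity regularization, covering numbers, minimax lower bounds, quadratic variation, radial basis functions.**

## I. Introduction

A network trained on noisy examples must be large enough to approximate the target and simple enough to be estimated from the data. Complexity regularization settles this conflict by adding a penalty to the empirical risk. Barron [2] analyzed the method for sigmoidal networks, and Niyogi and Girosi [3] studied the same tradeoff for Gaussian radial basis function (RBF) networks.

Krzyżak and Linder [1] treated all kernels of bounded variation, with no restriction on centers or shape matrices. For targets in the closure of the network class they obtained the rate $(\log n/n)^{1/2}$ for squared loss and $(\log n/n)^{1/4}$ for $L^p$ losses with $1\le p\le2$. They left lower bounds open.

Later work on convex hulls improves these exponents. Haussler's packing bound [5], the entropy theorem of Ball and Pajor [6], and localization [7], [8] give the rate $n^{-(D+1)/(2D+1)}$ for the convex hull of a class of VC dimension $D$. RBF units are mixtures of indicators of ellipsoids, for which $D=d(d+3)/2$ [9]. This is the best bound we know that covers all kernels in [1].

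More is known for ridge units. Makovoz [10] and Siegel and Xu [11] found sharp approximation and entropy rates, and regression with such units is studied in [12], [13]. The general upper bounds of [11] and those of Mhaskar [14] require regular dependence on a compact parameter set, which free shape matrices rule out. A very smooth kernel, such as the Gaussian, can be written as a mixture of half-spaces [15] and so inherits their upper bounds. The smoothness needed for this grows with $d$.

Put
$$a_n=n^{-(d+1)/(2d+1)}.$$
We prove that the minimax risk for any nontrivial kernel of bounded variation lies between constant multiples of $a_n$ and $a_n(\log n)^{d/(2d+1)}$. In the plane, the exponent is thus $3/5$, against $1/2$ in [1] and $6/11$ from the VC bound. Our main results locate the risk within this logarithmic range in terms of an explicit modulus of the kernel. The following are special cases, where $s$ is the ellipsoidal distance from the center.

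| Radial profile | Exact order of the minimax risk |
|---|---|
| $e^{-s^2}$, $e^{-s}$, $(1+s^2)^{-\alpha}$, $(1-s^2)_+^\alpha$, with $\alpha>0$ | $a_n$ |
| $(\log\frac e{1-s})^{-\beta}1_{\{s<1\}}$, with $0\le\beta<1/2$ | $a_n(\log n)^{(1-2\beta)d/(2d+1)}$ |

The main new ingredient is geometric. The simplices spanned by $s$ points of $R^d$ fall into only $O(s^d)$ classes of mutually comparable simplices. Consequently, under any input distribution, continuous RBF units can be covered essentially as economically as half-spaces, although they have about $d^2/2$ parameters. We also use the dual shatter function, following an idea from discrepancy theory [16].

Section II fixes the model. Section III states an estimation bound, which is proved in Section IV. The results on RBF networks are in Section V and their proofs are in the appendices.

## II. Problem Formulation

Let $(X,Y)$ take values in $R^d\times[-B,B]$, where $d\ge2$ and $B\ge1$. The distribution $\mu$ of $X$ is arbitrary. Fix $1<p<\infty$. Given $n\ge2$ independent copies of $(X,Y)$, define
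$$J(f)=\mathbf E|f(X)-Y|^p,\qquad J_n(f)=\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^p .$$
We write $f^*$ for a minimizer of $J$ over all measurable functions.

The kernel $K:[0,\infty)\to[-1,1]$ has total variation at most $V$, where $V\ge1$. Its *profile* is $\kappa(s)=K(s^2)$, $s\in R$. Let $\mathcal R$ be the set of functions
$$r(x)=\big([x-c]^tA[x-c]\big)^{1/2}$$
with $c\in R^d$ and $A$ nonnegative definite. The network classes are
$$\mathcal F_k=\Big\{w_0+\sum_{i=1}^kw_i\kappa(r_i):\ r_i\in\mathcal R,\ \sum_{i=0}^k|w_i|\le1\Big\},\qquad\mathcal F=\bigcup_k\mathcal F_k. \tag{1}$$
These are the classes of [1]. Any other bound on the weights reduces to this one by rescaling $Y$.

The set $\mathcal F$ is convex and symmetric. By weak compactness, its closure $\bar{\mathcal F}$ in $L^2(\mu)$ contains a function $\bar f$ with $|\bar f|\le1$ and $J(\bar f)=\inf_{\mathcal F}J$.

Given penalties $\Delta_{kn}\ge0$, the estimate is any measurable choice of $\hat k$ and $f_n\in\mathcal F_{\hat k}$ such that
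$$J_n(f_n)+\Delta_{\hat kn}\le\inf_{k\ge1}\inf_{f\in\mathcal F_k}\big(J_n(f)+\Delta_{kn}\big)+\frac1n. \tag{2}$$
We adopt the usual measurability conventions for suprema. The letters $c,C$ denote positive constants depending at most on $d,p,B,K$, and $\asymp$ denotes equality up to such constants.

## III. Estimation Bounds with a Capped Penalty

In this section and the next, $\mathcal F_1,\mathcal F_2,\dots$ may be any classes of functions bounded by one whose union $\mathcal F$ is convex.

For $\mathcal G\subset\mathcal F$, let $\mathcal E(\epsilon,\mathcal G)$ be the logarithm of the $\epsilon$-covering number of $\mathcal G$ in $L^2(Q)$, maximized over all empirical measures $Q$. Call $\rho\ge1/n$ *critical* for $\mathcal G$ if
$$\int_0^{\sqrt\rho}\sqrt{\mathcal E(u,\mathcal G)}\,du\le\sqrt n\,\rho. \tag{3}$$
The next theorem says that the penalty of a class need never exceed the penalty appropriate to the whole union.

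**Theorem 1:** Let $\rho_{kn}\ge k/n$ be critical for $\mathcal F_k$, and let $\bar\rho_n$ be critical for $\mathcal F$. There are constants $C_0,C$, depending only on $p$ and $B$, such that if $\Delta_{kn}\ge C_0\min\{\rho_{kn},\bar\rho_n\}$ for all $k$, then
$$\mathbf EJ(f_n)-J(\bar f)\le2\inf_{k\ge1}\Big(\Delta_{kn}+\inf_{f\in\mathcal F_k}J(f)-J(\bar f)\Big)+\frac Cn. \tag{4}$$

## IV. Proof of the Estimation Bound

We follow the decomposition in [1, Th. 2], using a standard exp-concavity argument and a localized deviation inequality. Put $H=J-J(\bar f)$, $H_n=J_n-J_n(\bar f)$, and $L_f=|f(X)-Y|^p$.

For $\beta=(p-1)/(p(B+1)^p)$, the function $e^{-\beta|z|^p}$ is concave on $|z|\le B+1$. Since the losses are bounded, this gives
$$L_{(f+\bar f)/2}\le\frac{L_f+L_{\bar f}}2-\frac1\beta\log\cosh\frac{\beta(L_f-L_{\bar f})}2\le\frac{L_f+L_{\bar f}}2-c(L_f-L_{\bar f})^2.$$
As $J((f+\bar f)/2)\ge J(\bar f)$, we obtain $\mathbf E(L_f-L_{\bar f})^2\le CH(f)$ for $f\in\mathcal F$.

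Let $\rho$ be critical for $\mathcal G$. The entropy integral is concave in its upper limit, so
$$\int_0^{\sqrt z}\sqrt{\mathcal E(u,\mathcal G)}\,du\le\sqrt{nz\rho}\qquad(z\ge\rho).$$
The loss is Lipschitz, so the same bound holds for $\{L_f-L_{\bar f}:f\in\mathcal G\}$ up to a constant. If $C_0$ is large enough, Lemma 1 of Appendix A applies with $\alpha=C_0\rho+t$ and yields
$$\mathbf P\Big\{\sup_{f\in\mathcal G}\big(H(f)-2H_n(f)\big)>C_0\rho+t\Big\}\le60e^{-n\rho-cnt},\qquad t\ge0.$$

Apply this to $\mathcal F$ and to every $\mathcal F_k$. The variable
$$U=\sup_k\sup_{f\in\mathcal F_k}\big(H(f)-2H_n(f)-2\Delta_{kn}\big)$$
then satisfies $\mathbf P\{U>t\}\le60(1+\sum_ke^{-k})e^{-cnt}$, so $\mathbf EU\le C/n$. By (2), for every $k$ and $f\in\mathcal F_k$,
$$H(f_n)\le U+2\big(H_n(f)+\Delta_{kn}+1/n\big).$$
Taking expectations proves (4). □

## V. RBF Networks

For $0<h\le1/2$, define the quadratic variation of the profile at mesh $h$ by
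$$v(h)^2=\sup\sum_i\big(\kappa(s_{i+1})-\kappa(s_i)\big)^2,$$
where the supremum is over finite increasing sequences in $[0,\infty)$ with gaps at most $h$. Let $\theta(h)$ be the sum of the total variations of $\kappa$ on $[0,h]$ and $[1/h,\infty)$. Put
$$h_j=2^{-2^j},\qquad\omega_j=v(h_j)+\theta(h_j),\qquad j\ge0.$$
Our upper bound involves a sum, and our lower bound involves the largest term of that sum. For $x\ge1$ let
$$\Gamma(x)=1+\sum_{j:\,h_j\ge1/x}2^{j/2}\omega_j,\qquad\gamma(x)=1+\max_{j:\,h_j\ge1/x}2^{j/2}\omega_j,$$
where an empty sum or maximum is zero. The sequence $\omega_j$ is bounded and nonincreasing. Therefore
$$\Gamma(x)\le\Gamma(y)\le C\,\Gamma(x)\sqrt{\frac{\log(ey)}{\log(ex)}},\qquad1\le x\le y, \tag{5}$$
and the same holds for $\gamma$. In particular, $\Gamma(n)\le C\sqrt{\log n}$.

### A. Upper Bounds

Let $\nu=\min\{p,2\}/2$ and $\rho_n=a_n\Gamma(n)^{2d/(2d+1)}$. With a sufficiently large constant $C_1$, use the penalty
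$$\Delta_{kn}=\min\Big\{C_1\frac{k\log n}n,\ C_1\rho_n+\frac{k^\nu}n\Big\}. \tag{6}$$
It does not depend on the distribution of $(X,Y)$.

**Theorem 2:** For every kernel of bounded variation and every distribution with $|Y|\le B$, the estimate defined by (1), (2), and (6) satisfies (4), and
$$\mathbf EJ(f_n)-\inf_{f\in\mathcal F}J(f)\le C\,n^{-\frac{d+1}{2d+1}}\,\Gamma(n)^{\frac{2d}{2d+1}}. \tag{7}$$
For every sample, its number of nodes satisfies $\hat k^\nu\le Cn^{d/(2d+1)}$.

Since $\Delta_{kn}\le C_1k\log n/n$, inequality (4) retains the guarantee of [1, Th. 4] up to constants and extends it to all $1<p<\infty$. The bound (7) does not require $f^*\in\bar{\mathcal F}$. The proof is in Appendix B.

### B. Lower Bounds

Let
$$M_n=\inf_{\hat f}\sup\big(\mathbf EJ(\hat f)-J(f^*)\big).$$
The infimum is over all estimates, whether or not they are networks. The supremum is over distributions with $|Y|\le B$ and $f^*\in\bar{\mathcal F}$. We will use the endpoint condition
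$$\theta(h)=O(h^\alpha)\quad\text{for some }\alpha>0. \tag{8}$$

**Theorem 3:** Suppose that $K$ is not almost everywhere constant. For all sufficiently large $n$:

(a) $M_n\ge c\,a_n$.

(b) If $K$ is monotone and satisfies (8), then $M_n\ge c\,a_n\gamma(n)^{2d/(2d+1)}$.

Both bounds hold even when $X$ is known to be uniform on $[0,1]^d$ and $Y\in\{-1,1\}$.

The proof is in Appendix C.

### C. Rates for Particular Kernels

**Corollary 1:** Let $K$ be of bounded variation and not almost everywhere constant. The following hold as $n\to\infty$, and all upper bounds are attained by $f_n$.

1. We have $ca_n\le M_n\le Ca_n(\log n)^{d/(2d+1)}$. If $K$ is continuous, then $M_n=o(a_n(\log n)^{d/(2d+1)})$.
2. If $\sum_j2^{j/2}\omega_j<\infty$, then $M_n\asymp a_n$. This includes every Hölder continuous profile, of any exponent, that satisfies (8).
3. If $K$ is monotone, satisfies (8), and has $v(h)\asymp(\log(1/h))^{-\beta}$ with $0\le\beta<1/2$, then
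$$M_n\asymp a_n(\log n)^{(1-2\beta)d/(2d+1)}.$$
4. For every monotone $K$ satisfying (8), the bound (7) exceeds $M_n$ by at most a factor $C(\log\log n)^{2d/(2d+1)}$.

*Proof:* We have $v(h)^2\le V\sup_{|s-s'|\le h}|\kappa(s)-\kappa(s')|$. Hence $\omega_j\to0$ for continuous kernels, and $\omega_j\le Ch_j^c$ for Hölder profiles satisfying (8). With (5) and Theorems 2 and 3, this proves the first two claims. In the third, $\Gamma(n)\asymp\gamma(n)\asymp(\log n)^{1/2-\beta}$. The fourth holds because $\Gamma(n)$ has $O(\log\log n)$ terms. □

For example, let $\kappa(s)=(\log\frac e{1-s})^{-\beta}$ on $[0,1)$ and $\kappa(s)=0$ for $s\ge1$. Then $v(h)\ge\kappa(1-h)$. Splitting a partition at $1-\sqrt h$ gives $v(h)^2\le2\kappa(1-\sqrt h)^2+C\sqrt h$. Thus every exponent in part 3 occurs. The case $\beta=0$ is the window kernel, and the other cases are continuous kernels.

## VI. Conclusion

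The minimax exponent for the networks of [1] is $(d+1)/(2d+1)$ for every nontrivial kernel, which answers the question about lower bounds raised there. The regularity of the kernel affects only a logarithmic factor. We determined this factor exactly for Hölder kernels satisfying (8) and for a continuum of rougher kernels. For other monotone kernels satisfying (8), such as the borderline example $\beta=1/2$, a gap of at most $(\log\log n)^{2d/(2d+1)}$ remains. We have not treated the loss $p=1$ or the cost of computing (2).

## Appendix A

We quote three known results.

**Lemma 1** ([4, Th. 19.3], with $\epsilon=1/2$): Let $Z,Z_1,\dots,Z_n$ be i.i.d. Let $\mathcal H$ be a class of functions with $|g|\le A$ and $\mathbf Eg(Z)^2\le A\,\mathbf Eg(Z)$ for all $g\in\mathcal H$. There is a constant $C_A$ such that, if $n\alpha\ge C_A$ and
$$\int_0^{\sqrt z}\sqrt{\mathcal E(u,\mathcal H)}\,du\le\sqrt n\,z/C_A\quad\text{for all }z\ge\alpha/8,$$
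then
$$\mathbf P\Big\{\sup_{g\in\mathcal H}\Big(\mathbf Eg(Z)-\frac2n\sum_{i=1}^ng(Z_i)\Big)>\alpha\Big\}\le60e^{-n\alpha/C_A}.$$

**Lemma 2** ([5]; in this form [18, Lemma 5.14]): Suppose that a family of events in a probability space has at most $Am^d$ traces on each set of $m$ points, for all $m\ge1$. Then any subfamily whose pairwise symmetric differences have probability greater than $\delta\in(0,1)$ has at most $C_{A,d}\delta^{-d}$ members.

The reference uses uniform measure on a finite set. The general case follows by passing to the atoms of a finite subfamily and approximating their probabilities by rationals.

**Lemma 3** ([1, Lemma 4]): For the classes (1) and $0<\epsilon\le1$, we have $\mathcal E(\epsilon,\mathcal F_k)\le Ck\log(e/\epsilon)$.

The reference treats $L^1$ covers. For functions bounded by one, $\|f-g\|_2^2\le2\|f-g\|_1$, which gives the stated form.

## Appendix B

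Theorem 2 rests on an entropy bound and an approximation bound.

**Lemma 4:** For $0<\epsilon\le1$,
$$\mathcal E(\epsilon,\mathcal F)\le C\big(\Gamma(1/\epsilon)/\epsilon\big)^{2d/(d+1)}.$$

**Lemma 5:** For every distribution with $|Y|\le B$ and every $k\ge1$,
$$\inf_{\mathcal F_k}J-\inf_{\mathcal F}J\le Ck^{-\nu(1+1/d)}.$$

*Proof of Theorem 2:* By Lemma 3, $Ck\log n/n$ is critical for $\mathcal F_k$. By Lemma 4 and (5), for $s\ge1/n$,
$$\int_0^s\sqrt{\mathcal E(u,\mathcal F)}\,du\le Cs^{1/(d+1)}\Gamma(n)^{d/(d+1)}.$$
So $C\rho_n$ is critical for $\mathcal F$, and Theorem 1 gives (4). Choosing $k^\nu\asymp n^{d/(2d+1)}$ and applying Lemma 5 proves (7).

Now apply Lemma 5 to the empirical distribution, with the same $k$. Since $J_n(f_n)\ge\inf_{\mathcal F}J_n$, inequality (2) gives $\Delta_{\hat kn}\le C_1\rho_n+Ca_n$. If the minimum in (6) is the second term, then $\hat k^\nu\le Cna_n$. Otherwise $\hat k\le Cn\rho_n/\log n\le Cna_n$. □

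Four auxiliary results precede the proofs of Lemmas 4 and 5. Write $\tilde x=(1,x)\in R^{d+1}$. For finite $S\subset R^d$, let $Z(S)$ be the convex hull of $\{\pm\tilde x:x\in S\}$, with $Z(\emptyset)=\{0\}$. A *box* is a set
$$[z_1,\dots,z_l]=\Big\{\sum_it_iz_i:|t_i|\le1\Big\}$$
with linearly independent generators. We allow $l=0$.

**Lemma 6:** For any $s\ge1$ points of $R^d$ there is a family of at most $Cs^d$ boxes such that every subset $S$ of the points satisfies $Z(S)\subset Z\subset CZ(S)$ for some box $Z$ of the family.

Choosing a simplex of maximal volume gives $s^{d+1}$ boxes at once. Our application depends on saving one factor of $s$. On the line this saving is the well-separated pair decomposition of Callahan and Kosaraju [17]. A count of the same order is known for vertices of realizable tropical linear spaces [20].

*Proof:* We first record the one-dimensional fact. For a finite $\Sigma\subset R$ there are at most $5|\Sigma|$ intervals such that any distinct $\sigma,\sigma'\in\Sigma$ lie in one of them, of radius at most $4|\sigma-\sigma'|$.

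To see this, let $\Sigma_j=\Sigma$ for very negative $j$, and let $\Sigma_j$ be a maximal subset of $\Sigma_{j-1}$ with gaps at least $2^j$. Every point of $\Sigma$ is within $2^{j+1}$ of $\Sigma_j$. If $2^{j+3}\le|\sigma-\sigma'|<2^{j+4}$, the points of $\Sigma_j$ nearest to $\sigma$ and $\sigma'$ are distinct and less than $2^{j+5}$ apart. One of them therefore lies in $\Sigma_j\setminus\Sigma_{j+5}$. Take the interval of radius $2^{j+5}$ around it. Each center is used for at most five values of $j$.

Write $Z\approx Z'$ if each set is contained in a constant multiple of the other. After a final dilation, it suffices to find a box $Z\approx Z(S)$. Let $\tilde S=\{\tilde x:x\in S\}$. If $\tilde S$ has rank at most $d$, choose a basis of its span from $\tilde S$ with maximal volume. By Cramer's rule the box it generates is suitable. There are at most $Cs^d$ such boxes.

Suppose that $\tilde S$ has rank $d+1$. Let $e$ be the last coordinate vector, and choose $z_1,\dots,z_d\in\tilde S$ maximizing $|\det(z_1,\dots,z_d,e)|$. Every element of $\tilde S$ has the form
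$$\sum_{i=1}^d\alpha_iz_i+\beta e,\qquad|\alpha_i|\le1,\quad\sum_i\alpha_i=1.$$
The last identity comes from the first coordinate. Let $z'$ be an element with largest $|\beta|$, and from now on let $\alpha_i,\beta$ be its coefficients. Then $\beta\ne0$ and
$$Z(S)\approx[z_1,\dots,z_d,\beta e].$$
Renumber so that $\alpha_d\ge1/d$.

There are at most $s^{d-1}$ choices of $z_1,\dots,z_{d-1}$. For each, fix a vector $e'$ completing $z_1,\dots,z_{d-1},e$ to a basis. Give a vector with nonzero $e'$-component the coordinates $(y,b,\sigma)$ defined by
$$z=y\Big(\sum_{i<d}b_iz_i+e'+\sigma e\Big).$$
If $z_d$ and $z'$ have coordinates $(y,b,\sigma)$ and $(y',b',\sigma')$, then
$$y'=\alpha_dy,\qquad\|b'-b\|_\infty\le d/|y|,\qquad\beta=y'(\sigma'-\sigma).$$
Choose $j$ with $2^j\le|y|<2^{j+1}$, and put $\iota=\lfloor2^jb\rfloor\in\mathbb Z^{d-1}$. Both vectors belong to the cell
$$U_{j\iota}=\{2^j/d\le|y|<2^{j+1},\ \|2^jb-\iota\|_\infty\le d+1\}.$$
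Any vector lies in at most $C$ such cells.

In each cell, apply the one-dimensional fact to the $\sigma$-coordinates of the given points in that cell. This produces at most $Cs$ intervals in total. One interval belonging to $U_{j\iota}$, with center $\sigma_0$ and radius $\ell$, contains $\sigma,\sigma'$ and has $2^j\ell\asymp|\beta|$. The vector
$$z^*=\sum_{i<d}\iota_iz_i+2^j(e'+\sigma_0e)$$
differs from $(2^j/y)z_d$ by an element of $[z_1,\dots,z_{d-1},2^j\ell e]$. Hence
$$Z(S)\approx[z_1,\dots,z_{d-1},z^*,2^j\ell e].$$
There are at most $s^{d-1}\cdot Cs$ boxes of this form. □

Call $r,r'\in\mathcal R$ *$(\tau,\delta)$-close* if
$$\mu\big\{|\min(r,1/\tau)-\min(r',1/\tau)|>\tau\big\}\le\delta.$$
In the next lemma, the number of parameters of a unit affects only the exponent of $\tau$.

**Lemma 7:** For every $\mu$ and $0<\tau,\delta\le1/2$, a finite subset of $\mathcal R$ with no two $(\tau,\delta)$-close members has at most $C\delta^{-d}\tau^{-2d(d+1)}$ elements.

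*Proof:* We use a leave-one-out argument. Draw $s=\lceil4(d+1)/\delta\rceil$ independent points from $\mu$, and let $S_r$ consist of those with $r\le1/\tau$. We claim that
$$\mathbf E\,\mu\{x:r(x)\le1/\tau,\ \tilde x\notin(d+1)Z(S_r)\}\le\frac{d+1}{s+1}\le\frac\delta4. \tag{9}$$
Indeed, among $s+1$ points consider those with $r\le1/\tau$, and choose a basis of maximal volume from their lifts. Every other such lift is a combination of the basis with coefficients in $[-1,1]$. So at most $d+1$ points can be exceptional when left out, and exchangeability proves (9).

By Markov's inequality and averaging, there is a sample for which the measure in (9) is at most $\delta/2$ for at least half of the given functions. Fix that sample and retain those functions.

For each retained $r$, take the box assigned to $S_r$ by Lemma 6 and dilate it by $d+1$. Call the result $Z=[z_1,\dots,z_l]$. Write $r(x)=|T\tilde x|$ with a $d\times(d+1)$ matrix $T$. Since $Z\subset CZ(S_r)$, we have $|Tz_i|\le C/\tau$. Label $r$ by $Z$ and by the vectors $Tz_i$ rounded to a grid of mesh $c\tau$. There are at most $Cs^d\tau^{-2d(d+1)}$ labels.

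If $r,r'$ have the same label and $c$ is small, then $|r(x)-r'(x)|\le\tau$ whenever $\tilde x\in Z$. For $\tilde x\notin Z$, both functions exceed $1/\tau$ except on a set of measure at most $\delta$. They are therefore $(\tau,\delta)$-close. It follows that the retained functions have distinct labels. □

Call a Borel function $g$ *tame* if
$$|g(x)-g(x')|^2\le\sum_i|T_i(r_i(x))-T_i(r_i(x'))|\quad\text{for all }x,x', \tag{10}$$
for finitely many $r_i\in\mathcal R$ and nondecreasing functions $T_i$ whose total increases sum to at most one. For instance, $\pm\kappa(r)/\sqrt{2V}$ is tame, as one sees by using the variation function of $\kappa$.

**Lemma 8:** For every $\mu$, every integer $m\ge1$, and all tame functions $g_1,\dots,g_N$, there is a subspace $E\subset L^2(\mu)$ of dimension at most $m$ with $\operatorname{dist}(g_i,E)^2\le Cm^{-1/d}$ for all $i$.

*Proof:* Put $\delta=C'm^{-1/d}$ with $C'$ large. If $\delta\ge1$, the constant functions suffice. Otherwise, fix a probability vector $\pi$ on $\{1,\dots,N\}$.

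Write each monotone function in (10) as an integral of indicators of half-lines. This gives a random set $S$, of the form $\{r>t\}$ or $\{r\ge t\}$ with $0\le t\le\infty$, such that
$$\sum_i\pi_i|g_i(x)-g_i(x')|^2\le\varrho(x,x'):=\mathbf P\{1_S(x)\ne1_S(x')\}.$$
Any $l$ quadratic polynomials on $R^d$ have at most $Cl^d$ sign patterns [19]. Lemma 2 therefore applies to the events $\{x\in S\}$, indexed by $x$. A maximal $\delta$-separated set for $\varrho$ has at most $C\delta^{-d}\le m/2$ points. The functions constant on its nearest-point cells form a space $E_\pi$ with
$$\dim E_\pi\le m/2,\qquad\sum_i\pi_i\operatorname{dist}(g_i,E_\pi)^2\le\delta.$$
Projecting $E_\pi$ onto $G=\operatorname{span}\{g_i\}$ preserves both properties.

Apply the minimax theorem to $\sum_i\pi_i\langle g_i,(I-Q)g_i\rangle$, where $Q$ ranges over symmetric operators on $G$ with $0\le Q\le I$ and $\operatorname{tr}Q\le m/2$. We obtain one $Q$ with $\langle g_i,(I-Q)g_i\rangle\le\delta$ for all $i$. Let $E$ be spanned by its eigenvectors with eigenvalue at least $1/2$. Then $\dim E\le m$ and $\operatorname{dist}(g_i,E)^2\le2\delta$. □

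The last auxiliary result is a weighted form of Maurey's sampling argument [21]; compare [6].

**Lemma 9:** Let $u_i$ be finitely many vectors in a Hilbert space. Suppose that $\|u_i\|^2\le1/c_i$, where $c_i\ge1$ and $\sum_ie^{-c_i}\le m$. Then the convex hull of $\{\pm u_i\}$ is covered by at most $e^{6m}$ balls of radius $\sqrt{2/m}$.

*Proof:* Let $\sum|t_i|\le1$. Round the $t_i$ independently and without bias to adjacent grid points $z_ic_i/m$, $z_i\in\mathbb Z$. The $i$th rounding has variance at most $|t_i|c_i/m$, so
$$\mathbf E\Big[m\Big\|\sum_i(t_i-z_ic_i/m)u_i\Big\|^2+\frac1m\sum_ic_i|z_i|\Big]\le2.$$
Some outcome thus has error at most $\sqrt{2/m}$ and $\sum c_i|z_i|\le2m$. The number of such integer vectors is at most
$$e^{2m}\prod_i\sum_{z\in\mathbb Z}e^{-c_i|z|}\le e^{2m}\prod_i(1+4e^{-c_i})\le e^{6m}.\qquad\square$$

*Proof of Lemma 4:* Fix an empirical measure $\mu$ and an integer $m\ge2$. Put
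$$\delta=m^{-1/d},\qquad\epsilon_m=\Gamma(m)\,m^{-1/2-1/(2d)},$$
and let $L$ be the largest $j$ with $h_j\ge1/m$.

*Step 1: A chain of nets.* By Lemma 3 there is a set $\mathcal D_{L+1}\subset\mathcal R$ of size at most $m^C$ whose units form a $1/m$-net of all units $\kappa(r)$. For $j=L,\dots,0$, let $\mathcal D_j$ be a maximal subset of $\mathcal D_{j+1}$ with no two $(h_j^2,h_j\delta)$-close members. Lemma 7 and the inequality $2^{L+1}>\log_2m$ give
$$|\mathcal D_j|\le me^{C2^j},\qquad0\le j\le L+1. \tag{11}$$
Assign to each $r\in\mathcal D_{j+1}$ a close member $r'\in\mathcal D_j$, and call $\kappa(r)-\kappa(r')$ an increment of level $j$.

*Step 2: Increments are nearly tame.* Put $h=h_j$. On $[0,\infty)$, let $\kappa_1$ interpolate $\kappa$ linearly at $0,h,2h,\dots,1/h$ and be constant thereafter. Let $\kappa_2=\kappa-\kappa_1$. Define $T(s)$ as the supremum of the sums of squared increments of $\kappa_2$ over all partitions of $[0,s]$. Then
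$$|\kappa_2(s)-\kappa_2(s')|^2\le|T(s)-T(s')|.$$

Since $\kappa_2$ vanishes at the grid points, inserting them into a partition loses at most a factor of two in this sum. On each grid cell, the supremum for $\kappa_2$ is at most four times that for $\kappa$. Consequently
$$T(\infty)\le8v(h)^2+2\theta(h)^2\le8\omega_j^2.$$

The function $\kappa_1$ is $(2/h)$-Lipschitz and has variation at most $V$. By closeness, $|\kappa_1(r)-\kappa_1(r')|\le2h$ outside a set of measure at most $h\delta$. Let $g_1$ be this difference clipped to $[-2h,2h]$. Then
$$|g_1(x)-g_1(x')|^2\le4h\big(|\kappa_1(r(x))-\kappa_1(r(x'))|+|\kappa_1(r'(x))-\kappa_1(r'(x'))|\big).$$
It follows that $g=\kappa_2(r)-\kappa_2(r')+g_1$ is $C(\omega_j+\sqrt{h_j})$ times a tame function. Moreover,
$$\|\kappa(r)-\kappa(r')-g\|^2\le4h_j\delta.$$

*Step 3: Covering modulo a subspace.* Apply Lemma 8 to the tame functions from all levels together. Enlarge the resulting space by the constants and by the units from $\mathcal D_0$. This gives a space $E$ of dimension at most $Cm$. Let $P$ be the projection onto $E^\perp$. The image under $P$ of an increment of level $j$ has norm at most $C\sqrt\delta(\omega_j+\sqrt{h_j})$.

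Give each increment of level $j$ the cost $c_i=C'2^j$. By (11), we have $\sum e^{-c_i}\le m$ when $C'$ is large. Each $P\kappa(r)$ with $r\in\mathcal D_{L+1}$ is a sum of one projected increment from each level, and
$$\sum_{j\le L}2^{j/2}(\omega_j+\sqrt{h_j})\le C\Gamma(m).$$
Thus all these vectors lie in $C\sqrt\delta\,\Gamma(m)$ times a single convex hull of the kind in Lemma 9. Since $1/m\le\epsilon_m$, the set $P\mathcal F$ is covered by $e^{6m}$ balls of radius $(C_2-1)\epsilon_m$, for a constant $C_2>1$.

*Step 4: Summing over scales.* As in [7], we pass from local to global covers. Let $m$ be a power of two, let $\epsilon_1=1$, and write $N(\cdot)$ for the covering numbers of $\mathcal F$. Since $\epsilon_{m/2}\le2\epsilon_m$, the projection onto $E$ of a ball of radius $C_2\epsilon_{m/2}$ is covered by $e^{Cm}$ balls of radius $\epsilon_m$. Together with Step 3, this gives
$$\log N(C_2\epsilon_m)\le\log N(C_2\epsilon_{m/2})+Cm.$$
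As $N(C_2\epsilon_1)=1$, we obtain $\log N(C_2\epsilon_m)\le Cm$. Finally, by (5), there is a power of two $m\le C(\Gamma(1/\epsilon)/\epsilon)^{2d/(d+1)}$ with $C_2\epsilon_m\le\epsilon$. □

*Proof of Lemma 5:* The rate is the analog of Makovoz's rate for sigmoids [10]. We obtain it by a Carathéodory-type argument, using a concave penalty of the form introduced in [22].

We may assume $k\ge7$. Put $m=\lfloor k/7\rfloor$. Write a given $f\in\mathcal F$ as $w_0+\sum_iw_ig_i$, where $w_i\ge0$ and $g_i=\pm\kappa(r_i)$ for $i\ge1$. By Lemma 8 there is a space $E$ of dimension at most $m$ such that the components $e_i$ of $g_i$ orthogonal to $E$ satisfy $\|e_i\|^2\le\eta:=Cm^{-1/d}$. Let
$$\zeta(x)=\mathbf E\big[p|f(X)-Y|^{p-1}\operatorname{sgn}(f(X)-Y)\mid X=x\big].$$

Consider the compact polytope of vectors $z\ge0$ for which $\sum z_i=\sum w_i$ and $\sum(z_i-w_i)g_i$ is orthogonal to $E$ and to $\zeta$. All sums here are over $i\ge1$, and there are at most $m+2\le3m$ equations. On this polytope minimize
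$$\Big\|\sum_i(z_i-w_i)e_i\Big\|^2+3\eta\sum_i\varphi(z_i),\qquad\varphi(t)=m^{-2}-(m^{-1}-t)_+^2.$$
Since $0\le\varphi(t)\le2t/m$, comparison with $z=w$ shows that the minimum is at most $6\eta/m$.

At a minimizer, let $I=\{i:0<z_i<1/m\}$. Suppose that $|I|\ge6m$. The directions supported on $I$ that preserve the equations form a space of dimension at least $|I|/2$. The form $\|\sum y_ie_i\|^2$ has trace at most $|I|\eta$ on this space, so it is at most $2\eta$ at some unit vector $y$. Along $y$, the objective is locally a quadratic with leading coefficient at most $2\eta-3\eta<0$. This contradicts minimality.

Hence $|I|<6m$. At most $m$ coordinates are $1/m$ or larger, so $f'=w_0+\sum z_ig_i$ belongs to $\mathcal F_k$. It satisfies
$$\|f'-f\|^2\le6\eta/m,\qquad\langle\zeta,f'-f\rangle=0.$$
On bounded sets, the derivative of $|t|^p$ is Hölder continuous of order $2\nu-1$. Therefore
$$J(f')-J(f)\le\langle\zeta,f'-f\rangle+C\|f'-f\|^{2\nu}\le Ck^{-\nu(1+1/d)}.\qquad\square$$

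## Appendix C

In this appendix, norms of functions of $x$ are taken in $L^2([0,1]^d)$. Put $\Lambda(m)=1$ in case (a) of Theorem 3 and $\Lambda(m)=\gamma(m)^2$ in case (b).

**Lemma 10:** For every sufficiently large $m$ there are $N\ge e^{cm^d}$ functions $f^{(i)}\in\frac12\mathcal F$ with
$$\|f^{(i)}-f^{(j)}\|^2\asymp\Lambda(m)m^{-d-1}\qquad(i\ne j).$$

*Proof of Theorem 3:* Under the $i$th distribution, let $X$ be uniform on the cube, let $Y\in\{-1,1\}$, and let $\mathbf P\{Y=1\mid X\}=\pi(f^{(i)}(X))$, where
$$\pi(u)=\frac{(1+u)^{p-1}}{(1+u)^{p-1}+(1-u)^{p-1}}.$$
For $|u|\le1/2$, the conditional risk $\pi(u)(1-t)^p+(1-\pi(u))(1+t)^p$ has derivative zero at $t=u$ and second derivative at least $c$ on $(-1,1)$. Clipping a predictor to $[-1,1]$ does not increase its risk. Thus $f^*=f^{(i)}$, and every clipped predictor satisfies
$$J(\hat f)-J(f^*)\ge c\|\hat f-f^{(i)}\|^2.$$

On $[-1/2,1/2]$, the function $\pi$ is Lipschitz and bounded away from zero and one. The Kullback–Leibler divergence between any two sample distributions is therefore at most $Cn\Lambda(m)m^{-d-1}$.

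Take $m=\lceil C'(n\Lambda(n))^{1/(2d+1)}\rceil$. For large $n$ we have $n^{1/(2d+1)}\le m\le n$, so (5) gives $c\Lambda(n)\le\Lambda(m)\le\Lambda(n)$. If $C'$ is large, the divergences are at most $\frac14\log N$. Fano's inequality yields
$$M_n\ge c\Lambda(n)m^{-d-1}\ge c\,a_n\Lambda(n)^{d/(2d+1)}.\qquad\square$$

The functions in Lemma 10 will be averages of random networks, selected by the following lemma.

**Lemma 11:** Let $\Psi$ be a symmetric random vector taking values in a set $\mathcal U$ of unit vectors of a Hilbert space. Let $\lambda\ge16$ and let $k\ge1$ be an integer. Suppose that
$$\mathbf Ee^{\lambda\langle u,\Psi\rangle}\le1+\frac\lambda{8k}\qquad\text{for all }u\in\mathcal U.$$
Then there are at least $\frac13e^{\lambda k/4}$ averages of $k$ elements of $\mathcal U$ whose pairwise squared distances lie in $[1/(2k),5/k]$.

*Proof:* Let $S$ be a sum of $k$ independent copies of $\Psi$, and put $G(s)=\mathbf Ee^{\lambda\langle s,\Psi\rangle}$. Symmetry and the hypothesis give $\mathbf E\langle u,\Psi\rangle^2\le1/(4\lambda k)$. The off-diagonal terms of $\|S\|^2$ belonging to distinct pairs are uncorrelated, so
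$$\mathbf E(\|S\|^2-k)^2\le k/(2\lambda).$$
By Fubini's theorem, $\mathbf EG(S)\le e^{\lambda/8}$.

Call $s$ good if $|\|s\|^2-k|\le k/4$ and $G(s)\le e^{\lambda/4}$. Then $S$ is good with probability at least $1-8/(\lambda k)-e^{-\lambda/8}>1/3$. For a fixed good $s$,
$$\mathbf P\{\langle s,S\rangle\ge k/2\}\le e^{-\lambda k/2}G(s)^k\le e^{-\lambda k/4}.$$
We can therefore choose, one after another, at least $\frac13e^{\lambda k/4}$ good sums with pairwise inner products below $k/2$. Their squared distances lie in $[k/2,5k]$. Divide the sums by $k$. □

*Proof of Lemma 10:* Ridge functions with vanishing moments were used for entropy lower bounds in [10], [11]. We use them in case (a) and bend them in case (b).

Write $\nabla_hg(y)=g(y+h)-g(y)$ and
$$W_l(h)^2=\frac1h\int_R(\nabla_h^l\kappa)^2,\qquad l\in\{1,d+1\}.$$
These quantities are bounded uniformly in $h>0$, because $\kappa$ has bounded variation.

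*Step 1: Random networks.* Fix $h\in(0,1]$. For $z\ge0$ put $\kappa_z(y)=K(y^2+z)$ and $g_z=\nabla_h^{d+1}\kappa_z$. Write $x=(x',x_d)$. Choose independently and uniformly
$$\beta\in[mh,2mh],\qquad b\in[0,1/(4d)]^{d-1},\qquad t\in[1/4,1/2].$$
Let $a\ge0$ be a further independent variable, specified below. Define
$$\psi(x)=g_{ax_1^2}\big(\beta(x_d-b\cdot x'-t)\big).$$
Since $d\ge2$, each polynomial $(\beta(x_d-b\cdot x'-t)+jh)^2+ax_1^2$ is the square of a member of $\mathcal R$. Hence $2^{-d-1}\psi\in\mathcal F$. For fixed $x'$, the argument of $g$ ranges over an interval containing $[-mh/4,mh/4]$.

*Step 2: Second moments.* Let $\|u\|=1$, extend $u$ by zero, and let $\tilde u(x',\xi)$ be its Fourier transform in $x_d$. Plancherel's theorem, first in $t$ and then in $b$, gives
$$\int_{R^{d-1}}\int_R\langle u,\psi\rangle^2\,dt\,db=\iint|\tilde u(x',\xi)|^2\,\beta^{-2}|\xi|^{1-d}\,|\hat g_{ax_1^2}(\xi/\beta)|^2\,d\xi\,dx'.$$
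For $j=d-1$ and for $j=d$,
$$|\hat g_z(\xi/\beta)|^2\le C|\xi/m|^j\,|\widehat{\nabla_h\kappa_z}(\xi/\beta)|^2.$$
Taking $j=d-1$ and using $\|\nabla_h\kappa_z\|_1\le2Vh$, we get
$$\mathbf E[\langle u,\psi\rangle^2\mid a,\beta]\le Cm^{-d-1}. \tag{12}$$
Taking $j=d$, averaging over $\beta$, and substituting $\xi/\beta$ for $\beta$, we get
$$\mathbf E\langle u,\psi\rangle^2\le Cm^{-d-1}\sup_z\frac1h\int(\nabla_h\kappa_z)^2. \tag{13}$$
The supremum is over the possible values of $ax_1^2$.

Let $\Psi=\pm\psi/\|\psi\|$, with an independent fair sign. We will find $w>0$ and $16\le\lambda\le C\log m$ such that $\lambda w^2\ge c\Lambda(m)$ and, for every possible value $u$ of $\Psi$,
$$\|\psi\|^2\ge\frac{cw^2}m,\qquad\mathbf E\big[\langle u,\Psi\rangle^2e^{\lambda|\langle u,\Psi\rangle|}\big]\le Cm^{-d}. \tag{14}$$

This will prove the lemma. Indeed, since $\cosh y-1\le y^2e^{|y|}$, Lemma 11 applies with $k=\lfloor cm^d/\lambda\rfloor$. Also $cwm^{-1/2}\Psi\in\frac12\mathcal F$. We obtain $e^{cm^d}$ members of $\frac12\mathcal F$ with squared distances of order $\lambda w^2m^{-d-1}$, and we shrink them by a common factor if necessary.

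*Step 3: Case (a).* Take $h=1$, $a=0$, $\lambda=16$, and $w=W_{d+1}(1)$. If $w=0$, taking Fourier transforms shows that $\nabla_1\kappa=0$ almost everywhere. As $\kappa$ has a limit at infinity, it would then be almost everywhere constant. So $w>0$. The first part of (14) holds for large $m$, and the second follows from (12).

*Step 4: The scale in case (b).* Put
$$A_l=\max_{m^{-1/2}\le h\le1}W_l(h)^2\log(1/h).$$
Let $d_i=|\kappa((i+1)h)-\kappa(ih)|$. Monotonicity gives
$$v(h)^2\le2\sum_{i\ge0}d_i^2,\qquad h\sum_{i\ge1}d_i^2\le\int(\nabla_{2h}\kappa)^2\le4hW_1(h)^2.$$
Hence $v(h)^2\le8W_1(h)^2+2\theta(h)^2$. By (5) and (8), it follows that $\gamma(m)^2\le C(1+A_1)$.

Next, $\sin^2y\le C\sum_{i\ge0}4^{-i}|\sin(2^iy)|^{2d+2}$. To check this for $y\notin\pi\mathbb Z$, choose $i$ with $2^i\operatorname{dist}(y,\pi\mathbb Z)\in[\pi/4,\pi/2]$. Plancherel's theorem now gives the Marchaud-type inequality
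$$W_1(h)^2\le C\sum_{i\ge0}2^{-i}W_{d+1}(2^ih)^2.$$
For $m^{-1/2}\le h\le1$ we have $W_{d+1}(2^ih)^2\log(1/h)\le A_{d+1}+Ci$. Therefore $A_1\le C(1+A_{d+1})$.

Fix a large constant $C_3\ge1$. If $A_{d+1}\le C_3$, then $\gamma(m)\le C$ and Step 3 suffices. Otherwise, choose $h$ attaining $A_{d+1}$ and put $w=W_{d+1}(h)$. Then
$$w^2\log(1/h)\ge\max\{C_3,\ c\gamma(m)^2\},\qquad W_1(h)\le Cw,\qquad m\ge h^{-2}. \tag{15}$$
Since $w$ is bounded, we can make $h$ as small as required by increasing $C_3$. Let $a$ be uniform on $[0,h^{2/3}]$.

*Step 5: Bending preserves the norms.* Put $\phi_l=\nabla_1^l1_{(0,\infty)}$, a compactly supported step function, and
$$y_z(s)=\operatorname{sgn}(s)\sqrt{(s^2-z)_+}.$$
For almost every $y$,
$$\nabla_h^l\kappa_z(y)=\int_R\phi_l\Big(\frac{y-y_z(s)}h\Big)\,d\kappa(s). \tag{16}$$
Call $\{h^{1/10}\le|s|\le h^{-1/10}\}$ the core. By (8), its complement has $|d\kappa|$-measure $O(h^c)$. It therefore contributes $O(h^{1/2+c})$ to the $L^2(R)$ norm of (16).

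On the core, for $0\le z\le h^{2/3}$,
$$y_z'(s)=1+O(h^{1/3}),\qquad y_z(s)=s-\frac z{2s}+O(h). \tag{17}$$
The squared norm of the core part of (16) is
$$h\iint_{\rm core}\Phi_l\Big(\frac{y_z(s)-y_z(s')}h\Big)\,d\kappa(s)\,d\kappa(s'),$$
where $\Phi_l$, the autocorrelation of $\phi_l$, is Lipschitz and compactly supported. Pairs of opposite sign contribute nothing. For the other pairs, (17) shows that replacing $z$ by zero changes the integrand by $O(h^{1/3})$.

By (15), the core part is supported in $[-mh/4,mh/4]$. So for every interval $I$ containing this one, including $I=R$,
$$\frac1h\int_I(\nabla_h^l\kappa_z)^2=W_l(h)^2+O(h^c).$$
The error is negligible against $w^2\ge1/\log(1/h)$. Taking $l=d+1$ proves the first part of (14). Taking $l=1$ and using (12), (13), and (15), we obtain
$$\mathbf E\langle u,\Psi\rangle^2\le Cm^{-d},\qquad\mathbf E[\langle u,\Psi\rangle^2\mid a,\beta]\le Cm^{-d}\log(1/h). \tag{18}$$

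*Step 6: Different curvatures have small overlap.* By (16), we can write $\psi=\int\psi_s\,d\kappa(s)$ with $|\psi_s|\le C$ and $\|\psi_s\|^2\le C/m$. For $s$ in the core, (17) shows that $\psi_s$ is supported within vertical distance $C/m$ of the surface
$$x_d=b\cdot x'+t+\frac s\beta-\frac{a}{2\beta s}x_1^2.$$

Fix $u=\pm\psi'/\|\psi'\|$, and mark its parameters by primes. A quadratic in one variable with leading coefficient $q$ is at most $C/m$ in absolute value on a set of length at most $C(m|q|)^{-1/2}$. Hence, for $s,s'$ in the core,
$$|\langle\psi_s,\psi'_{s'}\rangle|\le\frac Cm\Big|\frac{ma}{\beta s}-\frac{ma'}{\beta's'}\Big|^{-1/2}.$$
It follows that $|\langle u,\Psi\rangle|\le D$, where
$$D=\frac C{w^2}\Big(h^c+\iint_{\rm core}\Big|\frac{ma}{\beta s}-\frac{ma'}{\beta's'}\Big|^{-1/2}|d\kappa|(s)\,|d\kappa|(s')\Big).$$
This variable depends on the random parameters only through $(a,\beta)$.

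Given $\beta$ and $s$, the quantity $ma/(\beta s)$ is uniform on an interval of length at least $h^{-7/30}/2$. The expectation of the double integral is therefore $O(h^{7/60})$. Thus there is a constant $c_1>0$ such that, for small $h$, we have $\mathbf ED\le h^{2c_1}$ and consequently $\mathbf P\{D>h^{c_1}\}\le h^{c_1}$.

Take $\lambda=\frac{c_1}2\log(1/h)$. Then $16\le\lambda\le C\log m$, and $\lambda w^2\ge c\gamma(m)^2$ by (15). Splitting according to whether $D\le h^{c_1}$, and using both parts of (18), gives
$$\mathbf E\big[\langle u,\Psi\rangle^2e^{\lambda|\langle u,\Psi\rangle|}\big]\le Cm^{-d}\Big(e^{\lambda h^{c_1}}+e^\lambda h^{c_1}\log\frac1h\Big)\le Cm^{-d}.$$
This is the second part of (14). □

## References

[1] A. Krzyżak and T. Linder, "Radial basis function networks and complexity regularization in function learning," *IEEE Trans. Neural Networks*, vol. 9, pp. 247–256, 1998.

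[2] A. R. Barron, "Approximation and estimation bounds for artificial neural networks," *Machine Learning*, vol. 14, pp. 115–133, 1994.

[3] P. Niyogi and F. Girosi, "On the relationship between generalization error, hypothesis complexity, and sample complexity for radial basis functions," *Neural Computation*, vol. 8, pp. 819–842, 1996.

[4] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. New York: Springer, 2002.

[5] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, pp. 217–232, 1995.

[6] K. Ball and A. Pajor, "The entropy of convex bodies with 'few' extreme points," *London Math. Soc. Lecture Note Ser.*, vol. 158, pp. 25–32, 1990.

[7] O. Bousquet, V. Koltchinskii, and D. Panchenko, "Some local measures of complexity of convex hulls and generalization bounds," in *Proc. COLT*, 2002; arXiv:math/0405340.

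[8] S. Mendelson, "Improving the sample complexity using global data," *IEEE Trans. Inform. Theory*, vol. 48, pp. 1977–1991, 2002.

[9] Y. Akama and K. Irie, "VC dimension of ellipsoids," arXiv:1109.4347.

[10] Y. Makovoz, "Random approximants and neural networks," *J. Approx. Theory*, vol. 85, pp. 98–109, 1996.

[11] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks," arXiv:2101.12365.

[12] R. Parhi and R. D. Nowak, "Near-minimax optimal estimation with shallow ReLU neural networks," arXiv:2109.08844.

[13] Y. Yang and D.-X. Zhou, "Nonparametric regression using over-parameterized shallow ReLU neural networks," arXiv:2306.08321.

[14] H. N. Mhaskar, "Dimension independent bounds for general shallow networks," arXiv:1908.09880.

[15] P. C. Kainen, V. Kůrková, and A. Vogt, "A Sobolev-type upper bound for rates of approximation by linear combinations of Heaviside plane waves," *J. Approx. Theory*, vol. 147, pp. 1–10, 2007.

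[16] J. Matoušek, E. Welzl, and L. Wernisch, "Discrepancy and approximations for bounded VC-dimension," *Combinatorica*, vol. 13, pp. 455–466, 1993.

[17] P. B. Callahan and S. R. Kosaraju, "A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields," *J. ACM*, vol. 42, pp. 67–90, 1995.

[18] J. Matoušek, *Geometric Discrepancy: An Illustrated Guide*. Berlin: Springer, 1999.

[19] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris Sér. I*, vol. 316, pp. 573–577, 1993.

[20] D. E. Speyer, "A matroid invariant via the K-theory of the Grassmannian," *Adv. Math.*, vol. 221, pp. 882–913, 2009.

[21] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981, exp. 5.

[22] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, pp. 894–942, 2010.
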